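\documentclass{amsart}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,hyperref}
\hypersetup{colorlinks,linkcolor={blue},citecolor={blue},urlcolor={blue}}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{problem}{\bf Problem}
\newtheorem{assumption}{\bf Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[A Coupled Nonsmooth Dynamical System Revisited]{A Coupled Nonsmooth Dynamical System Revisited: A Short Proof of Global Well-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{34A60, 47J20, 47J35}

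\begin{abstract}
This paper gives a short, self-contained proof of the global existence and uniqueness theorem of Zeng, Chen and Phat for a semilinear evolution equation whose input is tied to the state by a normal cone inclusion over a moving convex set. The original proof quotes the solvability of the frozen variational inequality and spends most of its effort on the continuity of the solution in time. We prove solvability by a brief convexity argument. Uniqueness, Lipschitz dependence on the state and continuity in time are then read off from one inequality, the normal-map error bound, evaluated at one fixed vector. The frozen operators need not be Lipschitz continuous, and no uniform modulus of continuity in time is used. The stability estimates follow with their original constants, and continuity in an external parameter holds even when the moving set depends on that parameter.
\end{abstract}

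\keywords{Nonsmooth dynamical system; Variational inequality; Strong pseudomonotonicity; Normal map; Error bound}

\maketitle

\section{Introduction}\label{sec:introduction}

Many constrained evolutions consist of a differential equation for a state and a variational inequality that selects an input at each instant \cite{PangStewart2008,LiuZengMotreanu2016,BrogliatoTanwani2020}. A usual strategy is to solve the inequality with time and state frozen and to substitute the result into the differential equation; see \cite{SongZhangHuang2026} for a recent stochastic instance with a fixed constraint set.

Zeng, Chen and Phat \cite{ZCP} carried out this program in a Hilbert space for the system
\begin{equation*}
 \dot x=Ax+f(t,x,u),\qquad u\in h(t,x,u)-N_{K(t)}(Pu),\qquad x(0)=x_0.
\end{equation*}
Their substitution $y=Pu$ turns the inclusion into a variational inequality over the moving set $K(t)$, governed by an operator $F_{t,x}$ that is strongly pseudomonotone but possibly nonmonotone. Their main theorem \cite[Theorem~4.3]{ZCP} gives a unique continuous mild solution pair on $[0,T]$. Its proof, the only one known to us, has to overcome two obstacles:
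\begin{enumerate}
 \item[(i)] \textit{Solvability of the frozen problem.} This is quoted from Kim, Vuong and Khanh \cite[Theorem~2.1]{KimVuongKhanh2016}.
 \item[(ii)] \textit{Regularity of the frozen solution.} Dependence on $x$ comes from a comparison lemma on a fixed set. Dependence on $t$ takes a separate and much longer argument \cite[Lemma~3.4 and Proposition~3.5]{ZCP}. There the solutions at two times are projected onto each other's constraint sets, local boundedness is established, and a chain of estimates leads to a quadratic inequality for the distance.
\end{enumerate}

The present paper shortens the proof by projecting a different vector. If $\bar y$ is the frozen solution at $(\bar t,\bar x)$, we project $w:=\bar y-F_{\bar t,\bar x}(\bar y)$ onto $K(t)$ instead of $\bar y$. This yields a point of $K(t)$ close to $\bar y$ \emph{together with} a normal vector at that point close to $-F_{\bar t,\bar x}(\bar y)$. Such a pair almost solves the problem at $(t,x)$, and a one-line estimate places the exact solution nearby. We obtain the following.
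\begin{itemize}
 \item The main theorem of \cite{ZCP} follows from one lemma, one proposition and the usual contraction argument. Obstacle (i) is settled directly, without Brouwer's theorem, and only textbook facts are quoted.
 \item The hypotheses become weaker. Plain continuity replaces both the Lipschitz continuity of $F_{t,x}$ and the uniform moduli of continuity in time.
 \item The stability and sensitivity theorems of \cite{ZCP} follow in a paragraph each. The latter needs no a priori bounds and covers parameter-dependent moving sets, which are listed as an open direction in \cite[Section~8]{ZCP}.
\end{itemize}

The ingredients have earlier sources, and our contribution is the way they are combined. The error bound \eqref{eq:error} for Robinson's normal map \cite{Robinson1992}, and its proof, are due in $\R^n$ to Kha and Khanh \cite[Theorem~3.2]{KhaKhanh2022}; in \cite{ZCP} it is mentioned only in connection with numerical methods. Perturbing the set while holding the projected vector fixed goes back to Dafermos \cite{Dafermos1988}, who used a contraction available for strongly monotone Lipschitz operators; see also \cite{MoudafiNoor1999}. Our solvability argument joins Minty's device \cite{Minty1962} to a version of the elementary intersection principle for convex sets studied by Granas and Lassonde \cite{GranasLassonde1995}. Related fixed-point-free existence proofs are known in mathematical economics \cite{Quah2008,Fraysse2009}. The reduction to one evolution equation, and its treatment by Bielecki's norm \cite{Bielecki1956} and Gronwall's inequality, are as in \cite{ZCP}.

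Section~\ref{sec:preliminaries} proves the lemma on variational inequalities, and Section~\ref{sec:system} applies it to the frozen inclusion. The main theorem is proved in Section~\ref{sec:globalex}. Sections~\ref{sec:stability} and~\ref{sec:perturbation} deduce stability and sensitivity, and Section~\ref{sec:concl} contains closing comments.

\section{Preliminaries}\label{sec:preliminaries}

Let $H$ be a real Hilbert space and let $T>0$.

\subsection{Convex Analysis}
Let $C\subset H$ be nonempty, closed and convex. For $z\in C$, the normal cone $N_C(z)$ consists of the vectors $\xi$ with $\inner{\xi}{v-z}\le0$ for all $v\in C$; it is empty for $z\notin C$. We use the characterization of the metric projection \cite[Theorem~5.2]{Brezis},
\begin{equation}\label{eq:proj}
 z=\proj_C(w)\iff w-z\in N_C(z),
\end{equation}
and the weak compactness of closed bounded convex subsets of $H$ \cite[Corollary~3.22]{Brezis}.

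Given $F:C\to H$, a point $y\in C$ solves the variational inequality $\mathrm{VI}(C,F)$ if $\inner{F(y)}{v-y}\ge0$ for all $v\in C$. This means that $-F(y)\in N_C(y)$, or, by \eqref{eq:proj}, that
\begin{equation}\label{eq:fixed}
 y=\proj_C\bigl(y-F(y)\bigr).
\end{equation}
We call $F$ \emph{strongly pseudomonotone} on $C$ with modulus $\gamma>0$ if, for all $y,z\in C$,
\begin{equation}\label{eq:spm}
 \inner{F(y)}{z-y}\ge0\quad\Longrightarrow\quad\inner{F(z)}{z-y}\ge\gamma\norm{z-y}^2.
\end{equation}

\begin{lemma}[\bf solvability and error bound]\label{lem:vi}
Let $F:C\to H$ be continuous and strongly pseudomonotone with modulus $\gamma$. Then $\mathrm{VI}(C,F)$ has exactly one solution $y$, and
\begin{equation}\label{eq:error}
 \gamma\norm{y-z}\le\norm{F(z)+w-z}\qquad\text{whenever } w\in H\text{ and } z=\proj_C(w).
\end{equation}
\end{lemma}

\begin{proof}
For $z\in C$, consider the continuous convex function
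\begin{equation*}
 g_z(y):=\gamma\norm{z-y}^2-\inner{F(z)}{z-y}.
\end{equation*}

\noindent{\bf Claim.} {\em For every nonempty finite $Z\subset C$, some $y\in\conv Z$ satisfies $g_z(y)\le0$ for all $z\in Z$.}

\smallskip
We argue by induction on $|Z|$, starting from $g_z(z)=0$. Let $|Z|\ge2$, let $y$ minimize $\max_{z\in Z}g_z$ on the compact set $\conv Z$, and suppose that the minimum $m$ is positive. Since $y\in\conv Z$, some $z_0\in Z$ satisfies $\inner{F(y)}{z_0-y}\ge0$, so $g_{z_0}(y)\le0$ by \eqref{eq:spm}. Let $y'$ be the point that the induction hypothesis gives for $Z\setminus\{z_0\}$, and put $y_s:=(1-s)y+sy'\in\conv Z$. For small $s>0$, continuity gives $g_{z_0}(y_s)<m$, while convexity gives $g_z(y_s)\le(1-s)m<m$ for all other $z\in Z$. This contradicts minimality and proves the claim.

\smallskip
The sets $\{y\in C:g_z(y)\le0\}$, $z\in C$, are closed, convex and bounded, hence weakly compact. By the claim they have the finite intersection property, so they have a common point $y$:
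\begin{equation}\label{eq:minty}
 \gamma\norm{z-y}^2\le\inner{F(z)}{z-y}\qquad\text{for all } z\in C.
\end{equation}
For $v\in C$ and $z=y+s(v-y)$ with $0<s\le1$, this gives $\inner{F(z)}{v-y}\ge0$. Letting $s\downarrow0$ shows that $y$ solves $\mathrm{VI}(C,F)$.

If $z=\proj_C(w)$, then $0\le\inner{w-z}{z-y}$ by \eqref{eq:proj}. Adding this to \eqref{eq:minty} and applying the Cauchy--Schwarz inequality yields \eqref{eq:error}. Finally, if $z$ is any solution, \eqref{eq:fixed} allows the choice $w=z-F(z)$ in \eqref{eq:error}, which forces $z=y$.
\end{proof}

\subsection{Real and Functional Analysis}
Write $\mathcal X:=C([0,T];H)$, with maximum norm $\norm{\cdot}_\infty$. For each $\lambda\in\R$, the Bielecki norm $\norm{x}_\lambda:=\max_{t}e^{-\lambda t}\norm{x(t)}$ is equivalent to $\norm{\cdot}_\infty$ and is therefore complete.

We need two facts about a $C_0$-semigroup $\{e^{At}\}_{t\ge0}$ on $H$; see \cite[Sections~1.2 and~4.2]{Pazy1983}. First, there are $M\ge1$ and $\omega\in\R$ with
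\begin{equation}\label{eq:semigroup}
 \norm{e^{At}}\le Me^{\omega t}\qquad(t\ge0).
\end{equation}
Second, for $x_0\in H$ and $g\in L^1(0,T;H)$, the function $t\mapsto e^{At}x_0+\int_0^te^{A(t-s)}g(s)\,\ud s$ belongs to $\mathcal X$.

\section{System Modeling and the State-to-Control Map}\label{sec:system}

\begin{assumption}[\bf standing assumption]\label{ass:standing}\rm
The operator $A$ generates a $C_0$-semigroup satisfying \eqref{eq:semigroup}, and $P:H\to H$ is a bounded linear operator with bounded inverse. Each set $K(t)\subset H$, $t\in[0,T]$, is nonempty, closed and convex. The maps $f,h$ send $[0,T]\times H\times H$ to $H$, each $f(\cdot,x,u)$ is strongly measurable, and $f(\cdot,0,0)\in L^1(0,T;H)$.
\end{assumption}

\begin{problem}\label{prob:primal}\rm
Given $x_0\in H$, find a \emph{mild solution pair}, that is, $(x,u)\in\mathcal X\times\mathcal X$ with
\begin{align}
 x(t)&=e^{At}x_0+\int_0^te^{A(t-s)}f(s,x(s),u(s))\,\ud s&&\text{for all } t\in[0,T],\label{eq:state}\\
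 u(t)&\in h(t,x(t),u(t))-N_{K(t)}(Pu(t))&&\text{for a.e. } t\in(0,T).\label{eq:inclusion}
\end{align}
\end{problem}

Following \cite{ZCP}, put $F_{t,x}(y):=P^{-1}y-h(t,x,P^{-1}y)$. Since $-F_{t,x}(Pu)=h(t,x,u)-u$, we have
\begin{equation}\label{eq:frozen}
 u\in h(t,x,u)-N_{K(t)}(Pu)\iff Pu\text{ solves }\mathrm{VI}(K(t),F_{t,x}).
\end{equation}

\begin{assumption}[\bf frozen problems]\label{ass:frozen}\rm
There are $\gamma>0$ and $\alpha_h\ge0$ such that:
\begin{itemize}
 \item[\bf (i)] every $F_{t,x}$ is strongly pseudomonotone on $K(t)$ with modulus $\gamma$;
 \item[\bf (ii)] $\norm{h(t,x_1,u)-h(t,x_2,u)}\le\alpha_h\norm{x_1-x_2}$ for all $t,x_1,x_2,u$;
 \item[\bf (iii)] $(t,x,y)\mapsto F_{t,x}(y)$ is continuous, and $t\mapsto\proj_{K(t)}(w)$ is continuous for each $w\in H$.
\end{itemize}
\end{assumption}

\begin{remark}[\bf comparison with the original hypotheses]\label{rem:compare}\rm
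Assumptions~1--4 of \cite{ZCP} contain Assumption~\ref{ass:standing} and Assumption~\ref{ass:frozen}{\bf (i), (ii)}, with $H$ separable and $P$ self-adjoint and coercive. In place of {\bf (iii)}, they require every $F_{t,x}$ to be $L_F$-Lipschitz on $H$. They also require moduli of continuity $\omega_{K,R}$ and $\omega_{h,R}$ for $t\mapsto\proj_{K(t)}(w)$ and $t\mapsto h(t,x,u)$, uniform over $\norm{w},\norm{x},\norm{u}\le R$. These conditions imply {\bf (iii)}, because
\begin{equation}\label{eq:compare}
 \norm{F_{t,x}(y)-F_{\bar t,\bar x}(\bar y)}\le L_F\norm{y-\bar y}+\alpha_h\norm{x-\bar x}+\omega_{h,R}(|t-\bar t|)
\end{equation}
with $R:=\max\{\norm{\bar x},\norm{P^{-1}\bar y}\}$. The converse fails. For instance, if $H=L^2(0,T)$ and $K(t)$ is the subspace of functions vanishing on $(t,T)$, then each $t\mapsto\proj_{K(t)}(w)$ is continuous, but distinct projections are at distance $1$ in operator norm.
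\end{remark}

The next proposition is the central step, and replaces Propositions~3.2, 3.3 and~3.5 of \cite{ZCP}.

\begin{proposition}[\bf state-to-control map]\label{prop:U}
Under Assumptions~\ref{ass:standing} and~\ref{ass:frozen}, the inclusion in \eqref{eq:frozen} has exactly one solution $u=U(t,x)$ for each $(t,x)\in[0,T]\times H$. The map $U$ is continuous, and
\begin{equation}\label{eq:L}
 \norm{U(t,x_1)-U(t,x_2)}\le L\norm{x_1-x_2}\quad\text{for all } t,x_1,x_2,\qquad L:=\frac{\alpha_h\norm{P^{-1}}}{\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:vi}, $\mathrm{VI}(K(t),F_{t,x})$ has a unique solution $Y(t,x)$, so \eqref{eq:frozen} gives $U=P^{-1}Y$. Fix $(\bar t,\bar x)$ and put
\begin{equation*}
 \bar y:=Y(\bar t,\bar x),\qquad w:=\bar y-F_{\bar t,\bar x}(\bar y),\qquad z(t):=\proj_{K(t)}(w).
\end{equation*}
The curve $z$ is continuous, and $z(\bar t)=\bar y$ by \eqref{eq:fixed}. For every $(t,x)$, the bound \eqref{eq:error} reads
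\begin{equation}\label{eq:key}
 \gamma\norm{Y(t,x)-z(t)}\le\norm{F_{t,x}(z(t))+w-z(t)}.
\end{equation}
The right-hand side is continuous in $(t,x)$ and vanishes at $(\bar t,\bar x)$. Hence $Y(t,x)\to\bar y$ as $(t,x)\to(\bar t,\bar x)$, which proves continuity. At $t=\bar t$, the same inequality becomes
\begin{equation*}
 \gamma\norm{Y(\bar t,x)-\bar y}\le\norm{F_{\bar t,x}(\bar y)-F_{\bar t,\bar x}(\bar y)}\le\alpha_h\norm{x-\bar x},
\end{equation*}
which proves \eqref{eq:L}.
\end{proof}

\section{Global Existence and Uniqueness}\label{sec:globalex}

The last hypothesis is Assumption~6 of \cite{ZCP}.

\begin{assumption}[\bf Lipschitz state equation]\label{ass:f}\rm
For some $\alpha_f,\beta_f\ge0$ and all arguments,
\begin{equation*}
 \norm{f(t,x_1,u_1)-f(t,x_2,u_2)}\le\alpha_f\norm{x_1-x_2}+\beta_f\norm{u_1-u_2}.
\end{equation*}
\end{assumption}

By \eqref{eq:L}, the reduced map $\widetilde f(t,x):=f(t,x,U(t,x))$ is then Lipschitz in $x$ with constant $\widetilde L:=\alpha_f+\beta_fL$. In view of Remark~\ref{rem:compare}, the following result contains \cite[Theorem~4.3]{ZCP}.

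\begin{theorem}[\bf global existence and uniqueness]\label{thm:main}
Let Assumptions~\ref{ass:standing}--\ref{ass:f} hold and let $x_0\in H$. Then Problem~\ref{prob:primal} has exactly one mild solution pair $(x,u)$. For every $t\in[0,T]$, it satisfies $u(t)=U(t,x(t))$ and
\begin{equation}\label{eq:reduced}
 x(t)=e^{At}x_0+\int_0^te^{A(t-s)}\widetilde f(s,x(s))\,\ud s.
\end{equation}
\end{theorem}

\begin{proof}
Let $x,u\in\mathcal X$. By Proposition~\ref{prop:U}, the inclusion \eqref{eq:inclusion} says that $u(t)=U(t,x(t))$ almost everywhere, and hence everywhere, since both sides are continuous. It therefore suffices to show that \eqref{eq:reduced} has exactly one solution in $\mathcal X$.

For $x\in\mathcal X$, let $(\mathcal Sx)(t)$ denote the right-hand side of \eqref{eq:reduced}, and put $u:=U(\cdot,x(\cdot))\in\mathcal X$. The function $f(\cdot,x(\cdot),u(\cdot))$ is strongly measurable, as one sees by approximating $x$ and $u$ uniformly by step functions. Its norm is at most $\norm{f(\cdot,0,0)}+\alpha_f\norm{x}_\infty+\beta_f\norm{u}_\infty$. It is thus integrable, and $\mathcal Sx\in\mathcal X$.

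Fix $\lambda>\omega+M\widetilde L$ and put $q:=M\widetilde L/(\lambda-\omega)<1$. For $x_1,x_2\in\mathcal X$ and $t\in[0,T]$,
\begin{equation*}
 e^{-\lambda t}\norm{(\mathcal Sx_1)(t)-(\mathcal Sx_2)(t)}
 \le M\widetilde L\norm{x_1-x_2}_\lambda\int_0^te^{(\omega-\lambda)(t-s)}\,\ud s
 \le q\norm{x_1-x_2}_\lambda.
\end{equation*}
By Banach's theorem, $\mathcal S$ has exactly one fixed point.
\end{proof}

\section{Well-Posedness and Stability Analysis}\label{sec:stability}

We next recover \cite[Theorem~5.2]{ZCP}, with the same constants.

\begin{theorem}[\bf dependence on the initial datum]\label{thm:stability}
Under Assumptions~\ref{ass:standing}--\ref{ass:f}, the pairs $(x_i,u_i)$ starting from $x_{0,i}$, $i=1,2$, satisfy
\begin{equation*}
 \norm{x_1(t)-x_2(t)}\le Me^{(\omega+M\widetilde L)t}\norm{x_{0,1}-x_{0,2}},\qquad
 \norm{u_1(t)-u_2(t)}\le L\norm{x_1(t)-x_2(t)}
\end{equation*}
for all $t\in[0,T]$.
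\end{theorem}

\begin{proof}
By \eqref{eq:reduced} and \eqref{eq:semigroup}, the continuous function $\phi(t):=e^{-\omega t}\norm{x_1(t)-x_2(t)}$ obeys $\phi(t)\le a+M\widetilde L\int_0^t\phi(s)\,\ud s$ with $a:=M\norm{x_{0,1}-x_{0,2}}$. Gronwall's inequality gives $\phi(t)\le ae^{M\widetilde Lt}$, which is the first estimate. The second is \eqref{eq:L}.
\end{proof}

In particular, $x_0\mapsto(x,u)$ is Lipschitz for the norm $\norm{x}_\infty+\norm{u}_\infty$, with constant $(1+L)Me^{\max\{\omega+M\widetilde L,\,0\}T}$. If $\omega<-M\widetilde L$, both differences decay exponentially. These are the Hadamard well-posedness and incremental stability statements of \cite[Corollaries~5.3 and~5.4]{ZCP}.

\section{Sensitivity Analysis}\label{sec:perturbation}

Keep $A$ and $P$ fixed, and let $f^\eta$, $h^\eta$ and $K^\eta$ depend on a point $\eta$ of a metric space $D$. Write $F^\eta_{t,x}$ and $U^\eta$ for the corresponding frozen operators and state-to-control maps.

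\begin{assumption}[\bf parameterized data]\label{ass:param}\rm
Assumptions~\ref{ass:standing}--\ref{ass:f} hold for every $\eta\in D$, with constants independent of $\eta$. Moreover:
\begin{itemize}
 \item[\bf (i)] $(t,\eta,x,y)\mapsto F^\eta_{t,x}(y)$ is continuous, and so is $(t,\eta)\mapsto\proj_{K^\eta(t)}(w)$ for each $w\in H$;
 \item[\bf (ii)] each map $\eta\mapsto f^\eta(t,x,u)$ is continuous, and $\norm{f^\eta(\cdot,0,0)}\le b$ for some $b\in L^1(0,T)$ independent of $\eta$.
\end{itemize}
\end{assumption}

\begin{theorem}[\bf continuity of the parameter-to-solution map]\label{thm:param}
Under Assumption~\ref{ass:param}, the unique mild solution pair depends continuously, in $\mathcal X\times\mathcal X$, on $(x_0,\eta)\in H\times D$.
\end{theorem}

\begin{proof}
The proof of Proposition~\ref{prop:U} uses $t$ only as a point of a metric space. Applied with $(t,\eta)$ in place of $t$, it shows that $U^\eta(t,x)$ is continuous in $(t,\eta,x)$.

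Let $(x_{0,n},\eta_n)\to(x_0,\eta)$. Denote the solution pairs by $(x_n,u_n)$ and $(x,u)$, and the contractions from the proof of Theorem~\ref{thm:main} by $\mathcal S_n$ and $\mathcal S$; they share the same $\lambda$ and $q$. Since $[0,T]$ is compact, $v_n:=U^{\eta_n}(\cdot,x(\cdot))$ converges uniformly to $u$. Suppressing the argument $s$ of $x$, $u$ and $v_n$, we have
\begin{equation*}
 \norm{f^{\eta_n}(s,x,v_n)-f^\eta(s,x,u)}\le\beta_f\norm{v_n-u}_\infty+\norm{f^{\eta_n}(s,x,u)-f^\eta(s,x,u)}.
\end{equation*}
The last term tends to zero pointwise and is at most $2(b(s)+\alpha_f\norm{x}_\infty+\beta_f\norm{u}_\infty)$. By dominated convergence, the left-hand side tends to zero in $L^1(0,T)$, so $\mathcal S_nx\to\mathcal Sx=x$ in $\mathcal X$. Since $x_n=\mathcal S_nx_n$, it follows that
\begin{equation*}
 (1-q)\norm{x_n-x}_\lambda\le\norm{\mathcal S_nx-x}_\lambda\to0,\qquad
 \norm{u_n-u}_\infty\le L\norm{x_n-x}_\infty+\norm{v_n-u}_\infty\to0.\qedhere
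\end{equation*}
\end{proof}

\begin{remark}[\bf the original parameterized setting]\rm
In \cite[Section~6]{ZCP}, the set $K(t)$ does not depend on $\eta$. On each bounded set $D$ of parameters, the constants and time moduli are uniform, $f^\eta(t,0,0)$ is bounded, and $f^\eta,h^\eta$ have moduli of continuity in $\eta$ on bounded sets of $(x,u)$. Adding the $\eta$-modulus of $h^\eta$ to the right-hand side of \eqref{eq:compare} shows that Assumption~\ref{ass:param} holds on every such $D$. Since convergent sequences are bounded, Theorems~\ref{thm:main} and~\ref{thm:param} contain \cite[Theorems~6.7 and~6.9]{ZCP}.
\end{remark}

\section{Conclusion}\label{sec:concl}

All the regularity that the evolution equation requires of the implicit law is contained in inequality \eqref{eq:key}. Its right-hand side involves the data along the explicit curve $z(t)$ and does not involve the perturbed solution. For this reason the proof needs no boundedness argument, reverse projection or uniform modulus, and it treats time, state and external parameters in the same way.

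\end{document}
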